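# BFGS ON RANDOM QUANTILE REGRESSION: FAST CONVERGENCE FROM EVERY BOUNDED INITIALIZATION, DOWN TO A THRESHOLD ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quasi-Newton methods are routinely run on nonsmooth losses. However, on piecewise linear convex functions their rate can depend on the starting point, and they can converge to a nonminimizer. We locate the accuracy at which initialization begins to control the cost of quantile regression. The data are $n$ independent observations with $d$ nondegenerate sub-Gaussian covariates, the response has a bounded, positive, Lipschitz conditional density, and $n$ is a sufficiently large multiple of $d\log n$. With high probability, unmodified BFGS and L-BFGS on the unsmoothed pinball loss come within distance $O(d\log n/n)$ of the empirical minimizer in $O(\log n)$ evaluations. Up to the logarithm, this distance is the square of the statistical error. The guarantee holds simultaneously for all starting points in a fixed ball and all initial matrices with spectrum in a fixed positive interval, and its constants do not depend on $d$. For continuous covariates of norm comparable to $\sqrt d$, with $d\ge2$, we prove a converse. With any prescribed probability below one, the cost of reaching distance $cd/n$ is unbounded over the same initializations. For such covariates in fixed dimension we remove the logarithmic gap, so the threshold has exact order $1/n$. Full BFGS with Armijo parameter below $1/2$ then reaches it in $O(\log n/\log\log n)$ evaluations.

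## 1 INTRODUCTION

The cost of fitting a model depends on the loss, the optimizer, and the state from which the optimizer starts. For smooth strongly convex losses, the Broyden–Fletcher–Goldfarb–Shanno (BFGS) method has global guarantees from every starting state (Powell, 1976; Byrd & Nocedal, 1989; Jin et al., 2024). The same method, unchanged, often works well on nonsmooth functions (Lewis & Overton, 2013). A basic example is the pinball loss of quantile regression (Koenker & Bassett, 1978), which is piecewise linear with one kink hyperplane per observation.

However, the nonsmooth theory suggests that initialization can be decisive. Anonymous (2027) constructs, on a pinball objective with one kink, infinitely many starting points with different linear rates. Xie (2026) gives a convex piecewise linear function on which BFGS converges to a nonminimizer. Regression experiments look more benign. In the direct forecasting experiment of Anonymous (2027), all 64 starts at one radius fit a pinball model with 1,164 parameters in 39 to 68 oracle calls. This raises the question of how much initialization can cost on a regression problem with many kinks.

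We study this question for random data. The answer depends on the accuracy requested. Over distances well above $d/n$, gradient differences of the empirical loss behave like those of a smooth function. We prove that BFGS keeps its steps at these lengths, with no safeguard, until its error reaches the same scale. Below that scale the kinks can obstruct the line search for arbitrarily long.

Our contributions are:

- **Fast convergence without smoothing.** Under the sampling assumptions in the abstract, BFGS and L-BFGS reach distance $O(d\log n/n)$ from the empirical minimizer in $O(\log n)$ evaluations, with dimension-free constants. One high-probability event covers all bounded initializations, including those chosen after seeing the data. To our knowledge, this is the first complexity guarantee for the unmodified methods on a regression loss with many interacting kinks.

- **A threshold for the effect of initialization.** For continuous covariates of norm comparable to $\sqrt d$, with $d\ge2$, no evaluation bound holds uniformly over these initializations at accuracy $cd/n$. In fixed dimension the two accuracies match up to constants that depend on the confidence level.

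- **A deterministic stability theorem.** If the subgradients of a convex function approximate those of a smooth strongly convex function above a given scale, the quasi-Newton matrices stay uniformly well conditioned until that scale is reached. For full BFGS with Armijo parameter below $1/2$, the error obeys a superlinear bound throughout this phase, even if the objective is piecewise linear.

## 2 RELATED WORK

**Initialization and nonsmooth quasi-Newton dynamics.** Lewis & Overton (2013) analyze BFGS on the absolute value and report linear convergence on many other functions. Anonymous (2027) shows that recurring line-search words select different rates on a tilted absolute value. We use the same search and evaluation clock. Guo & Lewis (2018) prove convergence for certain isolated nonsmooth minimizers, and Gebken (2026) proves criticality under assumptions on the generated matrices. Besides his counterexample, Xie (2026) proves convergence on norms and local convergence near a unique minimizer of a polyhedral function. Those convergence theorems are qualitative. Asl & Overton (2021) exhibit failures of scaled memoryless BFGS, and Chen (2026) constructs arbitrarily slow linear rates. Yu et al. (2010) treat nonsmooth learning losses by changing the direction and the line search.

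**Smooth and noisy quasi-Newton analysis.** We use several classical tools: the trace–determinant potential of Byrd & Nocedal (1989), in the quantitative style of Jin et al. (2024); bounded deterioration (Broyden et al., 1973; Jin & Mokhtari, 2023); and matrix bounds for L-BFGS (Liu & Nocedal, 1989). Dennis & Walker (1984) give local improvement theorems under inaccurate evaluations. Choi & Kelley (2000) obtain superlinear convergence for implicit filtering when the noise decays near the solution. For global convergence with gradient errors, Xie et al. (2020) lengthen short curvature pairs. In our setting we prove that short pairs do not occur above the threshold.

**Computation for quantile regression.** Established approaches include interior-point methods with preprocessing (Portnoy & Koenker, 1997) and convolution smoothing (He et al., 2023). Shen et al. (2023) use the smoothing effect of random noise to show that subgradient descent, with a prescribed step schedule, converges linearly to statistical accuracy. The same effect drives our upper bounds. Our estimate for gradient increments is of the kind used for Bahadur representations (Bahadur, 1966; He & Shao, 2000), and we prove the version we need. Our converse uses the invariance of a regression quantile when responses move without crossing the fit (Koenker & Bassett, 1978).

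## 3 THEORY: AN ACCURACY THRESHOLD FOR QUASI-NEWTON QUANTILE REGRESSION

Section 3.1 fixes the model and the algorithms. Section 3.2 states the upper bound, Section 3.3 its converse, and Section 3.4 the exact order in fixed dimension. Section 4 explains the mechanism. Appendices A–F contain the proofs.

### 3.1 PRELIMINARIES AND NOTATION

Norms are Euclidean or spectral unless marked otherwise. Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, with $n\ge3$. For $\tau\in(0,1)$, the pinball loss is $\ell_\tau(x)=\max\{\tau x,(\tau-1)x\}$. We minimize

$$F(\theta)=\frac1n\sum_{i=1}^n\ell(Y_i-X_i^\top\theta),\qquad \ell(x)=\int\ell_\tau(x-z)\,\nu(dz),\tag{1}$$

where $\nu$ is a probability measure with $\int|z|\,\nu(dz)\le1$. The main case is the point mass at zero, for which $\ell=\ell_\tau$. Up to an additive constant, (1) also includes the pseudo-Huber quantile loss with any smoothing level $\delta\le1$, for which $\nu$ has density $\delta^2/\{2(z^2+\delta^2)^{3/2}\}$. We write $\hat\theta$ for a minimizer, $F^\star=F(\hat\theta)$, and

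$$\eta_n=\frac{d\log n}{n}.$$

**Assumption 3.1** (Sampling model)**.** There are $\Lambda\ge1$, $\theta^\circ\in\mathbb R^d$, and a positive nonincreasing function $\underline f$ on $[0,\infty)$ with the following properties.

1. For every unit vector $u$, $\mathbb E(u^\top X)^2\ge1/\Lambda$ and $\mathbb E\exp\{(u^\top X)^2/\Lambda\}\le2$.
2. Given $X$, the response has a density $f(\cdot\mid X)$ that is bounded by $\Lambda$, is $\Lambda$-Lipschitz, and satisfies $f(X^\top\theta^\circ+z\mid X)\ge\underline f(|z|)$.
3. $\mathbb E[X(\mathbf 1\{Y\le X^\top\theta^\circ\}-\tau)]=0$.

The third condition says that $\theta^\circ$ minimizes the population pinball risk. The assumption allows an intercept, misspecified conditional quantiles, and heavy-tailed noise such as Cauchy noise.

At each queried point the oracle returns the value and an arbitrary subgradient. Given $\theta_k$, its subgradient $g_k$, and $H_k\succ0$, put $p_k=-H_kg_k$ and $w_k=g_k^\top H_kg_k$. Fix $0<c_1<c_2<1$. A trial $t$, with returned subgradient $g'$, is accepted when

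$$F(\theta_k+tp_k)<F(\theta_k)-c_1tw_k,\qquad g'^\top p_k>-c_2w_k.\tag{2}$$

The search starts at $t=1$ with bracket $[0,\infty)$. Failure of the first test, denoted $\mathsf A$, makes $t$ the upper end of the bracket. Failure of only the second makes $t$ the lower end. The next trial is the midpoint if the bracket is finite, and $2t$ otherwise. Each trial counts as one evaluation.

With $s_k=\theta_{k+1}-\theta_k=t_kp_k$ and $y_k=g_{k+1}-g_k$, full BFGS sets

$$H_{k+1}=\Big(I-\frac{s_ky_k^\top}{y_k^\top s_k}\Big)H_k\Big(I-\frac{y_ks_k^\top}{y_k^\top s_k}\Big)+\frac{s_ks_k^\top}{y_k^\top s_k}.\tag{3}$$

L-BFGS with memory $M\ge1$ forms $H_{k+1}$ by applying (3), with the last $\min\{M,k+1\}$ pairs, to $(y_k^\top s_k/\|y_k\|^2)I$.

Some formulations reject a trial that lies exactly on a kink. For the pinball loss and fixed data and $H_0$, this changes the run only for a null set of $\theta_0$. Indeed, until a kink is hit, every trial point is $\theta_0$ plus one of countably many vectors.

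Fix $R,K\ge1$. An initialization is *admissible* if

$$\|\theta_0-\theta^\circ\|\le R,\qquad K^{-1}I\preceq H_0\preceq KI.$$

Let $\mathcal C(r)$ be the supremum, over admissible initializations and oracle choices, of the number of trials needed to produce an iterate within distance $r$ of $\hat\theta$. Unless stated otherwise, constants in this section depend only on $\Lambda,\underline f,R,K,c_1,c_2$ and, for L-BFGS, on $M$. In particular they do not depend on $n$, $d$, or $\nu$.

### 3.2 FAST CONVERGENCE ABOVE THE THRESHOLD

**Theorem 3.2** (Uniform complexity)**.** *There are $\eta_0>0$, $C\ge1$, and $q\in(0,1)$ such that the following holds. Under Assumption 3.1, if $\eta_n\le\eta_0$, then with probability at least $1-n^{-d}$ a minimizer exists, and every minimizer $\hat\theta$ and every admissibly initialized run of BFGS or L-BFGS have these properties.*

1. *Until an iterate lies within $C\eta_n$ of $\hat\theta$, each line search ends within $C$ trials.*
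2. *Every iterate satisfies*
$$\|\theta_k-\hat\theta\|\le C\max\{q^k,\eta_n\},\qquad F(\theta_k)-F^\star\le C\max\{q^{2k},\eta_n^2\}.$$
3. *For full BFGS with $c_1<1/2$, every iterate with $k\ge1$ satisfies*
$$\|\theta_k-\hat\theta\|\le C\max\{(Cd/k)^{k/2},\eta_n\}.$$

*On the same event, $\mathcal C(C\eta_n)\le C\log(1/\eta_n)$.*

*Remark 3.3* (Statistical meaning). The usual estimation error is of order $\sqrt{d/n}$, so the optimization error is essentially its square. If $d\log n=o(\sqrt n)$, the computed iterate is within $o(n^{-1/2})$ of $\hat\theta$ with probability tending to one. Any limit theorem for $\sqrt n\,u^\top(\hat\theta-\theta^\circ)$, with $\|u\|=1$, then holds for that iterate as well.

*Remark 3.4* (Other line searches). Part 2 holds for any steps satisfying the Armijo and weak Wolfe conditions. It therefore covers steps that satisfy the strong Wolfe conditions.

### 3.3 UNBOUNDED COST BELOW THE THRESHOLD

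**Assumption 3.5** (Continuous design of regular size)**.** The loss is $\ell_\tau$, $d\ge2$, and $\sqrt d/\Lambda\le\|X\|\le\Lambda\sqrt d$ almost surely. Either $X$ has a density, or $X=(1,\tilde X)$ and $\tilde X$ has a density.

For example, both assumptions hold uniformly in $d$ when $\tilde X$ has independent coordinates uniform on $[-2,-1]\cup[1,2]$, and $Y-X^\top\theta^\circ$ is independent Gaussian noise with $\tau$-quantile zero. Under both assumptions $\hat\theta$ is almost surely unique (Appendix E).

**Theorem 3.6** (Unbounded cost)**.** *For every $\alpha\in(0,1)$ there is $c>0$, depending also on $\alpha$, such that the following holds. Under Assumptions 3.1 and 3.5, if $\eta_n\le\eta_0$, then with probability at least $1-\alpha-n^{-d}$,*

$$\mathcal C(cd/n)=\infty.$$

*More precisely, for every $H_0$ with $K^{-1}I\preceq H_0\preceq KI$ and every $T\ge1$, there is a nonempty open set of admissible starting points, farther than $cd/n$ from $\hat\theta$, whose first line search begins with $\mathsf A^T$.*

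*Remark 3.7* (Where long words occur). The regimes of Anonymous (2027) are distinguished by blocks $\mathsf A^m$ of increasing length. In random quantile regression, Theorem 3.2 bounds the length of such blocks above distance $C\eta_n$. Theorem 3.6 shows that arbitrarily long blocks already occur beyond distance $cd/n$, even with $H_0=I$.

### 3.4 THE EXACT ORDER IN FIXED DIMENSION

**Theorem 3.8** (Threshold of order $1/n$)**.** *Fix $d$ and $\alpha\in(0,1)$, and suppose Assumptions 3.1 and 3.5 hold. There are $c,C,n_0>0$, depending also on $d$ and $\alpha$, such that for $n\ge n_0$, with probability at least $1-\alpha$,*

$$\mathcal C(C/n)\le C\log n\qquad\text{and}\qquad\mathcal C(c/n)=\infty.$$

*For full BFGS with $c_1<1/2$, the first bound improves to $C\log n/\log\log n$.*

## 4 FROM APPROXIMATE SMOOTHNESS TO COMPLEXITY

The upper bounds split into a statement about the data and a deterministic statement about the optimizer. The first makes no reference to a run, so it covers data-dependent initializations.

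### 4.1 THE EMPIRICAL LOSS IS SMOOTH ABOVE A SCALE

**Definition 4.1.** Let $F:\mathbb R^d\to\mathbb R$ be convex with minimizer $\hat\theta$, and let $L,\rho\ge1$ and $\eta>0$. Write $r(\theta)=\|\theta-\hat\theta\|$, $\mathcal B=\{r\le\rho\}$, and

$$e(r)=\eta^{1/4}r^{3/4}+\eta.$$

We call $F$ *$(L,\rho,\eta)$-regular* if there is a $C^2$ function $\phi$ on $\mathcal B$, with $\nabla\phi(\hat\theta)=0$ and $G=\nabla^2\phi(\hat\theta)$, such that for all $\theta\in\mathcal B$ and $g\in\partial F(\theta)$,

$$L^{-1}I\preceq\nabla^2\phi(\theta)\preceq LI,\qquad\|\nabla^2\phi(\theta)-G\|\le Lr(\theta),\qquad\|g-\nabla\phi(\theta)\|\le e(r(\theta)).\tag{4}$$

We take $\phi$ to be the population risk, tilted so that its minimizer is $\hat\theta$. The tilt removes the sampling error of order $\sqrt{d/n}$ that nearby gradients share.

**Proposition 4.2** (Regularity in every dimension)**.** *There are $L,\rho,C,\eta_0$, depending only on $\Lambda,\underline f,R$, such that under Assumption 3.1, if $\eta_n\le\eta_0$, the following holds with probability at least $1-n^{-d}$. The function $F$ has a minimizer. At every minimizer it is $(L,\rho,C\eta_n)$-regular, and $\mathcal B$ contains $\{F\le F(\theta_0)\}$ for every admissible $\theta_0$. For the pinball loss, also $\|\hat\theta-\theta^\circ\|\le C\sqrt{\eta_n}$.*

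**Proposition 4.3** (Regularity in fixed dimension)**.** *Suppose also that Assumption 3.5 holds, and fix $d$ and $\alpha\in(0,1)$. For sufficiently large $n$, with probability at least $1-\alpha$, the conclusions of Proposition 4.2 hold and $F$ is $(L,\rho,C'/n)$-regular. Here $C'$ depends also on $d$ and $\alpha$.*

### 4.2 QUASI-NEWTON STEPS STAY ABOVE THAT SCALE

**Theorem 4.4** (Deterministic complexity)**.** *There are $A,C\ge1$ and $q\in(0,1)$, depending only on $L,\rho,K,c_1,c_2$ and, for L-BFGS, on $M$, with the following property. Let $F$ be $(L,\rho,\eta)$-regular, let $\{F\le F(\theta_0)\}\subseteq\mathcal B$, and let $K^{-1}I\preceq H_0\preceq KI$. Put $r_k=r(\theta_k)$, and let $k_*$ be the first index with $r_k<A\eta$.*

1. *For $k<k_*$, we have $C^{-1}I\preceq H_k\preceq CI$, and the line search ends within $C$ trials.*
2. *For $k<k_*$, we have $r_k\le Cq^k$ and $F(\theta_k)-F^\star\le Cq^{2k}$. In particular, $k_*$ is finite.*
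3. *For full BFGS with $c_1<1/2$, we have $r_k\le\rho\,(Cd/k)^{k/2}$ for $1\le k\le k_*$.*
4. *Every iterate with $k\ge k_*$ satisfies $r_k\le C\eta$ and $F(\theta_k)-F^\star\le C\eta^2$.*

*Remark 4.5* (Why no safeguard is needed). A very short step across a kink can insert an arbitrarily large eigenvalue into $H_k^{-1}$. We therefore need to control every step. Above the threshold, the Wolfe condition excludes short steps as long as $H_k$ is well conditioned. In turn, $H_k$ stays well conditioned if the relative secant errors are summable. These errors have two parts. Hessian variation decays geometrically forward in time, at a rate that does not depend on the conditioning. The error from kinks decays geometrically backward from time $k_*$, and its sum is small when $A$ is large.

Theorem 3.2 follows from Proposition 4.2 and Theorem 4.4. The upper bounds in Theorem 3.8 follow from Proposition 4.3 and Theorem 4.4. For the improved bound, take $C'\ge1$. Then $r_k\ge1/n$ for $k<k_*$, so part 3 gives $k\log(k/(Cd))\le2\log(\rho n)$. The lower bound in Theorem 3.8 follows from Theorem 3.6. Each probabilistic result is applied with $\alpha/3$ in place of $\alpha$.

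## 5 DISCUSSION AND LIMITATIONS

The results describe what a choice of initialization can change. At the accuracies relevant to estimation, every admissible choice has at most logarithmic cost. The bound is also uniform in the smoothing level. This agrees qualitatively with the similar costs that Anonymous (2027) reports for smoothed and unsmoothed losses, although those time series are not covered by our independence assumption.

We do not prove convergence to the exact minimizer below the threshold. The slow starting sets in Theorem 3.6 shrink as $T$ grows, so that theorem concerns worst-case initialization. A logarithmic gap remains when $d$ grows with $n$. The constants in the upper bounds are free of $n$ and $d$, but our estimates of them grow exponentially or faster in $K$, $M$, and the conditioning of the population risk. The analysis assumes exact arithmetic, and we report no experiments.

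## 6 CONCLUSION

On random quantile regression with a regular conditional density, unmodified BFGS and L-BFGS reach accuracy $O(d\log n/n)$ in logarithmically many evaluations from every admissible initialization. For continuous designs of regular size, no uniform bound is possible at accuracy $cd/n$. For these designs in fixed dimension, the transition occurs at order $1/n$.

# APPENDIX

## A GROWTH ESTIMATES AND ONE LINE SEARCH

Appendices A–C prove Theorem 4.4. Throughout them, $F$ is $(L,\rho,\eta)$-regular, $\omega=1-c_2$, $B_k=H_k^{-1}$, and $A_0=(8L)^4$.

**Growth.** Integrating (4) along the segment from $\hat\theta$ to $\theta\in\mathcal B$ gives, with $r=r(\theta)$,

$$|F(\theta)-F^\star-\phi(\theta)+\phi(\hat\theta)|\le r\,e(r).\tag{5}$$

If $r\ge A_0\eta$, then $e(r)\le2r(\eta/r)^{1/4}\le r/(4L)$. Hence, for every $g\in\partial F(\theta)$,

$$\frac{r^2}{4L}\le F(\theta)-F^\star\le Lr^2,\qquad\frac r{2L}\le\|g\|\le2Lr.\tag{6}$$

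For such $\theta$, it follows that

$$\theta'\in\mathcal B,\ F(\theta')\le F(\theta)\quad\Longrightarrow\quad r(\theta')\le2Lr.\tag{7}$$

If instead $r\le A\eta$ for some $A\ge A_0$, then (5) and the monotonicity of $e$ give $F(\theta)-F^\star\le LA^2\eta^2$. By (6), every point of $\mathcal B$ with no larger value is within $2LA\eta$ of $\hat\theta$. Accepted steps decrease $F$, so this proves part 4 of Theorem 4.4.

**Lemma A.1.** *For every $\kappa\ge1$ there are $A_1\ge A_0$ and $C_1\ge2$, depending only on $\kappa,L,c_1,c_2$, with the following property. Suppose that $\{F\le F(\theta)\}\subseteq\mathcal B$, $r=r(\theta)\ge A_1\eta$, and $\kappa^{-1}I\preceq H\preceq\kappa I$. Then the line search from $(\theta,H)$ ends within $C_1$ trials. Moreover, every Armijo–Wolfe step satisfies*

$$F(\theta+s)-F^\star\le(1-C_1^{-1})(F(\theta)-F^\star),\tag{8}$$

$$y^\top s\ge\frac{\|s\|^2}{2L},\qquad\|y\|\le2L\|s\|,\tag{9}$$

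$$\|y-Gs\|\le\epsilon\|s\|,\qquad\epsilon:=2L^2r+C_1(\eta/r)^{1/4}.\tag{10}$$

*Proof.* Let $g$ be the current subgradient, $p=-Hg$, $w=g^\top Hg$, and $h(t)=F(\theta+tp)$. By (6),

$$\frac r{2L\kappa}\le\|p\|\le2L\kappa r,\qquad w\ge\frac{\|p\|^2}\kappa.$$

Let $t_A$ be the largest $t\ge0$ with $h(t)\le h(0)-c_1tw$. Equality holds at $t_A$. By convexity and (7), the segment $0\le t\le t_A$ stays within $2Lr$ of $\hat\theta$. Thus $t_A\le3Lr/\|p\|\le6L^2\kappa$. On this segment the subgradient error in (4) is at most

$$\bar e=e(2Lr)\le4Lr(\eta/r)^{1/4}.$$

Choose $A_1$ so large that $2\bar e\|p\|\le\omega w/2$. For $0\le t\le t_A$ and $g'\in\partial F(\theta+tp)$,

$$g'^\top p\le-w+Lt\|p\|^2+2\bar e\|p\|\le-w(1-\omega/2-L\kappa t).\tag{11}$$

Put $\underline t=\omega/(2L\kappa)$. For $t<\underline t$, the right side of (11) is below $-c_2w$. Taking $t=0$ shows that $t_A>0$. The equality at $t_A$ then forces $t_A>\underline t$. Also, every Armijo–Wolfe step has $\underline t\le t\le t_A$.

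Consequently $\|s\|\ge\underline t\,r/(2L\kappa)$, and the decrease is at least $c_1\underline t\,w$. With (6), this gives (8). Let $\bar G$ be the average of $\nabla^2\phi$ along the step. Then

$$\|y-\bar Gs\|\le2\bar e\le C_1(\eta/r)^{1/4}\|s\|.$$

After $C_1$ is fixed, enlarge $A_1$ so that the right side is at most $\|s\|/(2L)$. This gives (9). Since $\|\bar G-G\|\le2L^2r$, it also gives (10).

To count trials, let $t_W=\sup\{t>0:h'_-(t)\le-c_2w\}$, where $h'_-$ is the left derivative. Then $t_W\ge\underline t$ and $h(t_W)\le h(0)-c_2t_Ww$, so $t_W<t_A$. The first test in (2) holds exactly on $(0,t_A)$. The second holds for every subgradient when $t>t_W$. Hence the bracket always contains $[t_W,t_A]$. By (11),

$$(c_2-c_1)\underline t\,w\le\int_{t_W}^{t_A}(h'(t)+c_1w)\,dt\le(t_A-t_W)L\kappa t_Aw.$$

Thus $t_A-t_W$ has a positive lower bound depending only on $\kappa,L,c_1,c_2$. Doubling takes at most $2+\log_2(6L^2\kappa)$ trials and leaves a bracket of length at most $6L^2\kappa$. Each later rejection halves the bracket. The number of trials is therefore bounded as claimed. ∎

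## B MATRIX STABILITY AND THE LINEAR RATE

Since $B_ks_k=-t_kg_k$, the update (3) satisfies the standard identities

$$B_{k+1}=B_k-\frac{g_kg_k^\top}{w_k}+\frac{y_ky_k^\top}{y_k^\top s_k},\qquad\frac{\det B_{k+1}}{\det B_k}=\frac{y_k^\top s_k}{t_k^2w_k}\ge\frac\omega{t_k}.\tag{12}$$

The matrix $B_k-g_kg_k^\top/w_k$ is positive semidefinite and annihilates $s_k$.

**Lemma B.1** (A rate independent of $\kappa$)**.** *There is $q_0\in(0,1)$, depending only on $L,K,c_1,c_2$, such that the following holds for full BFGS. If $r_0,\dots,r_k\ge A_0\eta$ and the first $k$ pairs satisfy (9), then $r_k\le2L\rho q_0^k$.*

*Proof.* Put $\Psi_j=\operatorname{tr}(H_0B_j)-\log\det(H_0B_j)-d$. Then $\Psi_j\ge0$ and $\Psi_0=0$. By (9), $\|y_j\|^2/y_j^\top s_j\le8L^3$. Using (12) and the inequality $-a\le-\log a$,

$$\Psi_{j+1}-\Psi_j\le8KL^3-\frac{\|g_j\|^2}{Kw_j}+\log\frac{t_j}\omega\le8KL^3+\log\frac{Kt_jw_j}{\omega\|g_j\|^2}.$$

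Summing shows that the geometric mean of $t_jw_j/\|g_j\|^2$ over $j<k$ is at least $b=\omega e^{-8KL^3}/K$. The arithmetic mean is therefore at least $b$.

By (6), $F(\theta_j)-F^\star\le4L^3\|g_j\|^2$. The Armijo condition gives

$$F(\theta_k)-F^\star\le(F(\theta_0)-F^\star)\exp\Big(-\frac{c_1bk}{4L^3}\Big).$$

Another use of (6) proves the claim with $q_0=\exp(-c_1b/(8L^3))$. ∎

Introduce the normalized quantities

$$\tilde s=G^{1/2}s,\qquad\tilde y=G^{-1/2}y,\qquad\tilde H=G^{1/2}HG^{1/2},\qquad\tilde B=\tilde H^{-1}.$$

They obey the same update. Put $P=\tilde s\tilde s^\top/\|\tilde s\|^2$ and $\Theta=\max\{\|\tilde H\|,\|\tilde B\|\}\ge1$.

**Lemma B.2** (Bounded deterioration)**.** *There is $C_2$, depending only on $L$, such that a pair satisfying (9) and (10) gives $\Theta_+\le(1+C_2\epsilon)\Theta$ and*

$$\tilde H_+=(I-P)\tilde H(I-P)+P+E,\qquad\|E\|\le C_2\epsilon\Theta,\qquad\operatorname{rank}E\le4.\tag{13}$$

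*Proof.* By (9), we may replace $\epsilon$ by $\min\{\epsilon,3L\}$. We have $\|\tilde y-\tilde s\|\le L\epsilon\|\tilde s\|$ and $\tilde y^\top\tilde s\ge\|\tilde s\|^2/(2L^2)$. Thus each of

$$\frac{\tilde y\tilde s^\top}{\tilde y^\top\tilde s},\qquad\frac{\tilde s\tilde s^\top}{\tilde y^\top\tilde s},\qquad\frac{\tilde y\tilde y^\top}{\tilde y^\top\tilde s}$$

is within $C(L)\epsilon$ of $P$. Substitution in (3) gives the norm bound in (13). The matrix $E$ is the difference of two BFGS updates of $\tilde H$, with pairs $(\tilde s,\tilde y)$ and $(\tilde s,\tilde s)$. Its rank is therefore at most four.

The first two terms in (13) act on orthogonal subspaces, so $\|\tilde H_+\|\le\Theta+\|E\|$. The observation following (12) gives $\tilde B_+\preceq\Theta(I-P)+P+C(L)\epsilon I$. Together these prove the bound on $\Theta_+$. ∎

**Induction for full BFGS.** Choose the constants in the following order. First set

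$$S=\frac{4L^3\rho}{1-q_0},\qquad\kappa=KL^2e^{C_2(S+1)}.$$

Take $A_1,C_1$ from Lemma A.1 for this $\kappa$, and put $q=(1-C_1^{-1})^{1/2}$. Finally, choose $A\ge A_1$ so that

$$\frac{C_1(2L/A)^{1/4}}{1-q^{1/4}}\le1.\tag{14}$$

Let $k<k_*$, and suppose that $\kappa^{-1}I\preceq H_j\preceq\kappa I$ for all $j\le k$. This is true for $k=0$. Lemma A.1 applies to steps $0,\dots,k$. Lemma B.1 then gives

$$\sum_{j\le k}2L^2r_j\le S.$$

In the other time direction, (6) and (8) give

$$A\eta\le r_k\le2Lq^{k-j}r_j\qquad(j\le k).$$

By (14), $\sum_{j\le k}C_1(\eta/r_j)^{1/4}\le1$. The errors in (10) therefore satisfy

$$\sum_{j\le k}\epsilon_j\le S+1.\tag{15}$$

Since $\Theta_0\le KL$, Lemma B.2 yields $\max\{\|H_{k+1}\|,\|B_{k+1}\|\}\le L\Theta_{k+1}\le\kappa$. This closes the induction.

**Induction for L-BFGS.** Under (9), the scaling factor lies in $[1/(8L^3),2L]$. Each of the at most $M$ updates satisfies

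$$\|B_+\|\le\|B\|+8L^3,\qquad\|H_+\|\le(1+4L^2)^2\|H\|+2L.$$

Hence there is $\kappa\ge K$, depending only on $L,K,M$, such that $\kappa^{-1}I\preceq H_k\preceq\kappa I$ whenever all earlier pairs satisfy (9). Take $A=A_1$ for this $\kappa$, and define $q$ as above. Lemma A.1 supplies (9) for the next pair whenever $k<k_*$.

For both methods, Lemma A.1 now proves part 1 of Theorem 4.4. Equations (6) and (8) prove part 2.

## C THE SUPERLINEAR PHASE

Consider full BFGS with $c_1<1/2$. Constants here have the dependence allowed in Theorem 4.4. For $k<k_*$, put

$$Z_k=\tilde H_k-I,\qquad\zeta_k=\frac{\|Z_k\tilde s_k\|}{\|\tilde s_k\|},\qquad\beta_k=\zeta_k+\epsilon_k.$$

By (13), $Z_{k+1}=(I-P_k)Z_k(I-P_k)+E_k$. The first term has bounded spectral norm, and its squared Frobenius norm is at most $\|Z_k\|_F^2-\zeta_k^2$. The nuclear norm of $E_k$ is at most $C\epsilon_k$, because its rank is at most four. Therefore

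$$\|Z_{k+1}\|_F^2\le\|Z_k\|_F^2-\zeta_k^2+C\epsilon_k.$$

Since $\|Z_0\|_F^2\le Cd$, equation (15) gives

$$\sum_{k<k_*}\beta_k^2\le Cd.\tag{16}$$

Fix $k<k_*$, drop the index, and let $u=\theta-\hat\theta$. The vector $\tilde p=G^{1/2}p$ is parallel to $\tilde s$, and $G^{-1/2}g=-\tilde B\tilde p$. Hence

$$\|\tilde p+G^{-1/2}g\|=\|\tilde BZ\tilde p\|\le C\zeta r.$$

Also, $\|g-Gu\|\le Lr^2+e(r)\le C\epsilon r$. It follows that

$$\|u+p\|\le C\beta r.\tag{17}$$

Suppose $\beta$ is small enough that the right side is at most $r$. By (4), every subgradient $g'$ at $\theta+p$ has norm $O(\beta r)$. Using (5), we obtain

$$w=u^\top Gu+O(\beta r^2),\qquad F(\theta)-F(\theta+p)=\tfrac12u^\top Gu+O(\beta r^2),\qquad g'^\top p=O(\beta r^2).$$

Now $u^\top Gu\ge r^2/L$ and $c_1<1/2$. There is thus a constant $\bar\beta>0$ such that the unit trial is accepted whenever $\beta\le\bar\beta$. In that case (17) gives $r_{k+1}\le C\beta_kr_k$. If $\beta_k>\bar\beta$, the same inequality follows from (7) after enlarging $C$.

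By the arithmetic–geometric mean inequality and (16), for $1\le k\le k_*$,

$$r_k\le r_0\prod_{j<k}C\beta_j\le\rho\Big(\frac{C^2}k\sum_{j<k}\beta_j^2\Big)^{k/2}\le\rho\Big(\frac{C'd}k\Big)^{k/2}.$$

This completes the proof of Theorem 4.4. ∎

## D REGULARITY OF THE EMPIRICAL LOSS

We prove Proposition 4.2. Replacing $Y$ by $Y-X^\top\theta^\circ$, we may assume $\theta^\circ=0$. Constants depend only on $\Lambda,\underline f,R$. Assumption 3.1 gives

$$\mathbb E(u^\top X)^{2j}\le\Lambda^jj!\qquad(\|u\|=1,\ j\ge1).\tag{18}$$

**The population risk.** Put $\bar F(\theta)=\mathbb E[\ell(Y-X^\top\theta)-\ell(Y)]$. This function is finite and $\sqrt\Lambda$-Lipschitz. The one-sided derivatives of $\ell$ are

$$\psi_+(x)=\tau-1+\nu((-\infty,x]),\qquad\psi_-(x)=\tau-1+\nu((-\infty,x)).$$

Conditioning on $X$ and differentiating gives

$$\nabla\bar F(\theta)=-\mathbb E[X\psi_+(Y-X^\top\theta)],\qquad\nabla^2\bar F(\theta)=\mathbb E\Big[XX^\top\!\int f(X^\top\theta+z\mid X)\,\nu(dz)\Big].$$

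By (18), the Hessian is at most $\Lambda^2I$ and is $2\Lambda^{5/2}$-Lipschitz.

For $\|\theta\|\le a$, a unit vector $u$, and $T=2\Lambda^{3/2}a$,

$$\mathbb E\big[(u^\top X)^2\mathbf 1\{|X^\top\theta|>T\}\big]\le\frac{2\Lambda^2a^2}{T^2}=\frac1{2\Lambda}.$$

Since $\nu([-2,2])\ge1/2$, the Hessian on this ball is at least $\mu_aI$, where $\mu_a=\underline f(2\Lambda^{3/2}a+2)/(4\Lambda)$.

For the pinball loss, $\nabla\bar F(0)=0$. Convexity then gives $\bar F(\theta)\ge\mu_1\|\theta\|/2$ for $\|\theta\|\ge1$. In general $|\ell-\ell_\tau|\le1$, so

$$\bar F(\theta)\ge\mu_1\|\theta\|/2-2\qquad(\|\theta\|\ge1).\tag{19}$$

Fix $\rho_0>R$ with $\mu_1\rho_0/2\ge\sqrt\Lambda R+5$.

**Lemma D.1.** *If $\eta_n\le1$, then with probability at least $1-n^{-d}$, for all $\|\theta\|,\|\theta'\|\le3\rho_0$, $g\in\partial F(\theta)$, and $g'\in\partial F(\theta')$,*

$$\|g-\nabla\bar F(\theta)\|\le C\sqrt{\eta_n},\tag{20}$$

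$$\|g-g'-\nabla\bar F(\theta)+\nabla\bar F(\theta')\|\le C\big(\sqrt{\eta_n\|\theta-\theta'\|}+\eta_n\big).\tag{21}$$

*Proof.* Write $\mathbb E_n$ for the sample average. We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If independent variables satisfy $\sum_i\mathbb E|W_i|^j\le j!\,vb^{j-2}/2$ for all $j\ge2$, then

$$\Pr\Big\{\Big|\sum_i(W_i-\mathbb EW_i)\Big|>\sqrt{2vx}+bx\Big\}\le2e^{-x}.$$

Let $\xi=\xi(X,Y)$ satisfy $|\xi|\le1$, and let $V$ bound the $L^2$ norm of $\mathbb E[|\xi|\mid X]$. Take $W=u^\top X\xi$ or $W=|u^\top X|\xi$, with $\|u\|=1$. By Cauchy–Schwarz and (18), $\mathbb E|W|^j\le V\Lambda^{j/2}\sqrt{j!}$ for $j\ge1$. Therefore, with probability at least $1-2e^{-x}$,

$$|(\mathbb E_n-\mathbb E)W|\le2\sqrt{\Lambda Vx/n}+\sqrt\Lambda\,x/n.\tag{22}$$

Take a $1/n$-net $\mathcal N$ of the ball of radius $3\rho_0$, with at most $(9\rho_0n)^d$ points. Take a $1/2$-net $\mathcal U$ of the unit sphere, with at most $5^d$ points. For $a\in\mathcal N$, set

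$$\xi_a=\psi_+(Y-X^\top a),\qquad\chi_a=\psi_+(Y-X^\top a+\|X\|/n)-\psi_-(Y-X^\top a-\|X\|/n).$$

The density bound gives $\mathbb E[\psi_+(Y-z)-\psi_-(Y-z')\mid X]\le\Lambda(z'-z)$ for $z\le z'$. We can thus apply (22) to three families.

| $W$ | $V$ |
|---|---|
| $u^\top X\,\xi_a$ | $1$ |
| $u^\top X\,(\xi_a-\xi_{a'})$ | $\Lambda^{3/2}\lVert a-a'\rVert$ |
| $\lvert u^\top X\rvert\,\chi_a$ | $2\Lambda^{3/2}\sqrt d/n$ |

With $x=Cd\log n$, a union bound makes (22) valid for all $u\in\mathcal U$ and $a,a'\in\mathcal N$, with the stated probability. For the third family this gives $\mathbb E_n[|u^\top X|\chi_a]\le C\eta_n$.

Now take $a\in\mathcal N$ within $1/n$ of $\theta$. Every subgradient of $\ell$ at $Y-X^\top\theta$ differs from $\xi_a$ by at most $\chi_a$. Since $\|v\|\le2\max_{u\in\mathcal U}|u^\top v|$ for every vector $v$,

$$\|g+\mathbb E_n[X\xi_a]\|\le C\eta_n.$$

Also, $\|\nabla\bar F(\theta)-\nabla\bar F(a)\|\le\Lambda^2/n$. The first two families now give (20) and (21). ∎

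**Completion of the proof.** Work on the event of Lemma D.1. For small $\eta_0$, integrating (20) gives $|F(\theta)-F(0)-\bar F(\theta)|\le1$ on the ball of radius $\rho_0$. By (19), $F-F(0)\ge\sqrt\Lambda R+2$ on its boundary. Every admissible start has $F(\theta_0)-F(0)\le\sqrt\Lambda R+1$. By convexity, its sublevel set lies inside this ball, and so do all minimizers. In particular, a minimizer exists.

Put $\rho=2\rho_0$ and $\phi(\theta)=\bar F(\theta)-\nabla\bar F(\hat\theta)^\top\theta$. Then $\mathcal B$ contains these sublevel sets and lies in the ball of radius $3\rho_0$. The Hessian conditions in (4) were verified above. Apply (21) with $\theta'=\hat\theta$ and $g'=0$ to get

$$\|g-\nabla\phi(\theta)\|\le C\big(\sqrt{\eta_nr}+\eta_n\big)\le2C\big(\eta_n^{1/4}r^{3/4}+\eta_n\big).\tag{23}$$

This is the last condition in (4), with $\eta=(2C)^4\eta_n$. For the pinball loss, (20) gives $\|\nabla\bar F(\hat\theta)\|\le C\sqrt{\eta_n}$. Strong convexity and $\nabla\bar F(0)=0$ then give the bound on $\|\hat\theta\|$. ∎

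## E ARBITRARILY LONG LINE SEARCHES

We prove Theorem 3.6. A *cell* is a nonempty open region on which all residuals have fixed nonzero signs.

**General position and uniqueness.** Almost surely, any $d$ of the $X_i$ are linearly independent, and at most $d$ residuals vanish at any point. If the residuals indexed by $J$ are those that vanish at $\theta$, then for some vector $z$,

$$\partial F(\theta)=z+\frac1{2n}\sum_{i\in J}[-X_i,X_i].\tag{24}$$

Each vertex of this set is the gradient on a cell whose closure contains $\theta$.

The minimizers form a bounded polytope. Suppose it has an edge. Exactly $d-1$ residuals vanish along that edge, since otherwise $F$ would be constant on a two-dimensional disc centered at one of its points. Let $J$ index those residuals, and let $v$ be a unit vector orthogonal to their covariates. Zero slope along the edge requires

$$\sum_{j\notin J}\psi_jX_j^\top v=0\qquad\text{for some }\psi_j\in\{\tau,\tau-1\}.$$

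Given $(X_i)_{i\in J}$, the variables $X_j^\top v$ are independent and have no atoms. With an intercept, this uses $d\ge2$, which prevents $v$ from being the intercept direction. There are finitely many choices of $J$ and $\psi$, so the event has probability zero.

Thus $\hat\theta$ is unique, and exactly $d$ of the residuals $U_j=Y_j-X_j^\top\hat\theta$ vanish. We call those observations *basic*.

**Lemma E.1.** *For every measurable $\chi\ge0$,*

$$\mathbb E\sum_{j:U_j\ne0}\chi(|U_j|)\le2n\Lambda\int_0^\infty\chi(t)\,dt.$$

*Proof.* Fix $j$ and a sign $\sigma$. Replace the $j$th loss by the affine function that agrees with it on residuals of sign $\sigma$. Let $\theta^{j,\sigma}$ be the unique minimizer of the resulting objective if there is one, and zero otherwise. It does not depend on $Y_j$.

If $\sigma U_j>0$, the two objectives agree near $\hat\theta$, so $\theta^{j,\sigma}=\hat\theta$. Conditioning on all variables except $Y_j$ now gives $\mathbb E[\chi(|U_j|)\mathbf 1\{\sigma U_j>0\}]\le\Lambda\int_0^\infty\chi$. Sum over $j$ and $\sigma$. ∎

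**An obstruction to the Armijo test.** Suppose a point $\bar\theta$ has subgradients $g,g'$, where $g$ is a vertex of (24), such that

$$g'^\top H_0g<c_1g^\top H_0g.\tag{25}$$

Let $\theta_0$ lie in the adjacent cell with gradient $g$. Then $F(\theta_0)=F(\bar\theta)+g^\top(\theta_0-\bar\theta)$, and the subgradient inequality for $g'$ gives

$$F(\theta_0+tp_0)-F(\theta_0)+c_1tw_0\ge t\,(c_1g-g')^\top H_0g-\|g-g'\|\,\|\theta_0-\bar\theta\|.$$

If $\theta_0$ is sufficiently close to $\bar\theta$, the right side is positive for all $t\ge2^{-T}$. The search then begins with $\mathsf A^T$.

We will show that, with probability at least $1-\alpha$, every allowed $H_0$ has a point $\bar\theta$ satisfying (25) and

$$\|\bar\theta-\hat\theta\|\ge2cd/n,\qquad F(\bar\theta)-F^\star\le(d/n)^2.\tag{26}$$

This suffices. On the event of Proposition 4.2, with $\eta_0$ small, (6) and convexity give $\|\bar\theta-\hat\theta\|\le1/4$. Also $\|\hat\theta-\theta^\circ\|\le1/4$. Points near $\bar\theta$ are therefore admissible.

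Set

$$\gamma=\frac{c_1}{3K\Lambda},\qquad\varepsilon=\Big(\frac\gamma{8\Lambda}\Big)^2.$$

**The case $2\le d<1/\varepsilon$.** Put $a=\alpha/(2n\Lambda)$. By Lemma E.1, with probability at least $1-\alpha$ every nonbasic residual has $|U_j|>a$. Only basic kinks then meet the ball of radius $a/(\Lambda\sqrt d)$ about $\hat\theta$.

Index the vertices of $\partial F(\hat\theta)$ as $g_\sigma$, where $\sigma\in\{\pm1\}^d$ lists the signs of the basic residuals. Let $z$ be their center. Since $0\in\partial F(\hat\theta)$, some $\sigma$ has $z^\top H_0g_\sigma\le0$. Obtain $\sigma'$ by changing the first sign of $\sigma$. Because $g_{\sigma'}+g_{-\sigma'}=2z$, one of these two vectors, denoted $g'$, satisfies $g'^\top H_0g_\sigma\le0$. Uniqueness of the minimizer gives $g_\sigma\ne0$, so (25) holds with $g=g_\sigma$.

Since $d\ge2$, each of $\sigma'$ and $-\sigma'$ shares a coordinate with $\sigma$. Let $i$ be a shared coordinate for the chosen vector. Move from $\hat\theta$ so that the $i$th basic residual takes sign $\sigma_i$ and the other basic residuals stay zero. Stop at distance $a/(2\Lambda\sqrt d)$, and call this point $\bar\theta$. Both $g$ and $g'$ belong to $\partial F(\bar\theta)$.

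The distance is at least $\alpha\varepsilon^{3/2}d/(4\Lambda^2n)$. By (24) and $0\in\partial F(\hat\theta)$, we have $\|g\|\le\Lambda d^{3/2}/n$. Hence $F(\bar\theta)-F^\star\le da/(2n)\le(d/n)^2$. This proves (26).

**The case $d\ge1/\varepsilon$.** We first find a direction in which $F$ grows slowly. Put

$$l=\lceil\varepsilon d\rceil\le2\varepsilon d,\qquad r=\frac{\alpha\varepsilon\gamma}{8\Lambda^3}\,\frac dn.$$

Let $v$ be uniform on the unit sphere of the $l$-dimensional space orthogonal to the first $d-l$ basic covariates. The second difference of the pinball loss gives

$$F(\hat\theta+2rv)+F(\hat\theta-2rv)-2F^\star=\frac1n\sum_j\big(2r|X_j^\top v|-|U_j|\big)_+.\tag{27}$$

Given the data, $|X_j^\top v|$ is stochastically dominated by $\Lambda\sqrt d\,|v_1|$, where $v_1$ is one coordinate of a uniform unit vector in $\mathbb R^l$. Note that $\mathbb Ev_1^2=1/l$.

Average (27) over $v$. Only $l$ basic terms remain, and they contribute at most

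$$\frac{2r\Lambda\sqrt{dl}}n<\frac{\gamma rd}{2n}.$$

The nonbasic terms contribute at most $n^{-1}\sum_{U_j\ne0}\chi(|U_j|)$, where

$$\chi(t)=\mathbb E\big(2r\Lambda\sqrt d\,|v_1|-t\big)_+,\qquad\int_0^\infty\chi=\frac{2r^2\Lambda^2d}l.$$

By Lemma E.1 and Markov's inequality, with probability at least $1-\alpha$ this contribution is at most $4\Lambda^3r^2/(\alpha\varepsilon)=\gamma rd/(2n)$. On that event, some unit vector $v$ satisfies

$$F(\hat\theta+2rv)-F^\star<\gamma rd/n.\tag{28}$$

Let $\bar\theta$ be an extreme point of the set of minimizers of $F$ on the hyperplane $v^\top(\theta-\hat\theta)=r$. Then $\|\bar\theta-\hat\theta\|\ge r$ and $F(\bar\theta)\le F(\hat\theta+rv)$. Convexity and (28) give (26).

Constrained optimality provides a subgradient $g'=\lambda v$ at $\bar\theta$. Apply its subgradient inequality at $\hat\theta$ and at $\hat\theta+2rv$. With (28), this yields $0\le\lambda<\gamma d/n$.

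At least $d-1$ residuals vanish at $\bar\theta$. Otherwise $F$ would be locally affine, hence locally constant, along a line in the hyperplane, contradicting extremality. Averaging squared norms over the vertices of (24) therefore gives a vertex $g$ with

$$\|g\|\ge\frac{\sqrt{d(d-1)}}{2\Lambda n}\ge\frac d{3\Lambda n}.$$

Thus $\|g'\|<c_1\|g\|/K$, and so $\|H_0^{1/2}g'\|<c_1\|H_0^{1/2}g\|$ for every allowed $H_0$. Cauchy–Schwarz gives (25). ∎

## F REMOVING THE LOGARITHM IN FIXED DIMENSION

We prove Proposition 4.3. Constants may now depend on $d$ and $\alpha$, so $\|X\|\le C$. Take $\theta^\circ=0$ and $\phi$ as in Appendix D. Write $\theta=\hat\theta+\Delta$ and $r=\|\Delta\|$. It is enough to prove

$$\|g-\nabla\phi(\theta)\|\le C\big(n^{-1/4}r^{3/4}+n^{-1}\big)\qquad(r\le\rho,\ g\in\partial F(\theta)).\tag{29}$$

For $r\ge(\log n)^2/n$, this follows from the first inequality in (23). For smaller $r$, we condition on the fitted model.

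**Conditional independence.** Let $J$ index the basic observations, and put $\sigma_j=\operatorname{sign}U_j$ for $j\notin J$. Let $\mathcal G$ be generated by all covariates, $J$, the basic responses, and these signs. Then $\hat\theta$ is $\mathcal G$-measurable.

Whether the point interpolating a given set $J$ is optimal depends only on the covariates and the signs of the other residuals. Hence, given $\mathcal G$, the magnitudes $|U_j|$, $j\notin J$, are independent. Their densities on $(0,\infty)$ are

$$z\longmapsto\frac{f(X_j^\top\hat\theta+\sigma_jz\mid X_j)}{\pi_j(\hat\theta,\sigma_j)},\qquad\pi_j(\theta,\sigma):=\int_0^\infty f(X_j^\top\theta+\sigma z\mid X_j)\,dz.$$

We work on the $\mathcal G$-measurable event $\|\hat\theta\|\le C\sqrt{\eta_n}$, which has probability at least $1-n^{-d}$. Assumption 3.1 bounds the denominators below on this event. The conditional densities are therefore uniformly bounded and Lipschitz.

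At most $d$ residuals vanish at any point, and $0\in\partial F(\hat\theta)$. Thus every $g\in\partial F(\hat\theta+\Delta)$ satisfies

$$\|g-D(\Delta)\|\le C/n,\qquad D(\Delta):=\frac1n\sum_{j\notin J}\sigma_jX_j\mathbf 1\{|U_j|<\sigma_jX_j^\top\Delta\}.\tag{30}$$

Put $\bar D(\Delta)=\mathbb E[D(\Delta)\mid\mathcal G]$. This function is $C$-Lipschitz.

**Conditional fluctuations.** For each integer $l\ge0$, cover the ball $\|\Delta\|\le2^l/n$ by a $1/n$-net with at most $(3\cdot2^l)^d$ points. At a net point $a$, each coordinate of $nD(a)$ is a sum of conditionally independent bounded variables. The sum of their second moments is at most $C2^l$.

If $\|\Delta-a\|\le1/n$, then $n\|D(\Delta)-D(a)\|$ is at most $C$ times

$$\#\big\{j\notin J:\ \big||U_j|-\sigma_jX_j^\top a\big|\le\|X_j\|/n\big\}.$$

This count is a sum of conditionally independent indicators with total mean at most $C$.

Apply Bernstein's inequality to all these sums with $x=C(l+1)$. For large enough $C$, the failure probabilities, summed over all net points and all $l$, are at most $\alpha/4$. Outside that event,

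$$n\|D(\Delta)-\bar D(\Delta)\|\le C\big(2^{l/2}\sqrt{l+1}+l+1\big)\le C2^{3l/4}\qquad(\|\Delta\|\le2^l/n).$$

Choosing the smallest possible $l$ gives

$$\|D(\Delta)-\bar D(\Delta)\|\le C\big(n^{-1/4}r^{3/4}+n^{-1}\big).\tag{31}$$

**The conditional mean.** Let $\sigma_j(\theta)=\operatorname{sign}(Y_j-X_j^\top\theta)$. Omitting zero residuals, define

$$T_\theta(\Delta)=\frac1n\sum_j\sigma_j(\theta)X_j\big(\sigma_j(\theta)X_j^\top\Delta\big)_+\frac{f(X_j^\top\theta\mid X_j)}{\pi_j(\theta,\sigma_j(\theta))}.$$

The Lipschitz bound on the conditional densities gives $\bar D(\Delta)=T_{\hat\theta}(\Delta)+O(r^2)$.

Now replace $\hat\theta$ by $0$. A summand whose sign is unchanged moves by $O(r\sqrt{\eta_n})$. Every summand is $O(r)$, and a sign change requires $|Y_j|\le C\sqrt{\eta_n}$. By Markov's inequality, with probability at least $1-\alpha/4$ there are at most $Cn\sqrt{\eta_n}$ such indices. Hence $T_{\hat\theta}(\Delta)=T_0(\Delta)+O(r\sqrt{\eta_n})$, uniformly in $\Delta$.

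The summands of $T_0$ are independent and identically distributed. Given $X_j$, the sign $\sigma_j(0)$ equals $\sigma$ with probability $\pi_j(0,\sigma)$. Therefore

$$\mathbb ET_0(\Delta)=\mathbb E[f(0\mid X)XX^\top]\Delta=\nabla^2\bar F(0)\Delta.$$

The summands are positively homogeneous and $C$-Lipschitz in $\Delta$. Bernstein's inequality on a $1/n$-net of the unit sphere shows that, with probability at least $1-1/n$, the deviation from this mean is $O(r\sqrt{\eta_n})$ for all $\Delta$.

Finally, $\nabla\phi(\hat\theta+\Delta)=\nabla^2\bar F(0)\Delta+O(r\sqrt{\eta_n}+r^2)$. For $r\le(\log n)^2/n$, these estimates give

$$\|\bar D(\Delta)-\nabla\phi(\hat\theta+\Delta)\|\le C(r\sqrt{\eta_n}+r^2)\le C/n.$$

Together with (30) and (31), this proves (29). The total failure probability is at most $\alpha/2+2n^{-d}+1/n$, which is at most $\alpha$ for large $n$. ∎
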